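# Tight Round–Approximation Trade-offs for Distance-Based Clustered Diversity Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In clustered diversity maximization, each of $k$ clusters contributes $p$ representatives that are independent in a matroid, and the goal is to maximize the sum of their pairwise distances. Abbassi, Mirrokni and Thakur gave a local search $1/2$-approximation in which every swap waits for the previous one. We determine how much of this guarantee can be kept with only $r$ rounds of interaction between clusters. In our model, documents are accessed only through distances, and a distance between clusters becomes known once one of its two documents is published.

As $k$ grows, the optimal ratio for each fixed $r$ is

$$\frac{3r-2}{6r-1}\ \text{ for general metrics,}\qquad \cos^2\frac{\pi}{4r}\ \text{ for the generalized Jaccard distance.}$$

Exceeding either value by a constant requires publishing $\Omega((|D|/kp)^{1/r})$ of the $|D|$ documents, even with randomization and unbounded computation. Deterministic polynomial-time protocols come within $O(\epsilon+1/(kp))$ of both values while publishing $O(p/\epsilon^2)$ documents per cluster per round.

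## 1. INTRODUCTION

An aggregator groups documents into clusters and displays a few representatives of each. Abbassi, Mirrokni and Thakur [1] proposed choosing the representatives to maximize the sum of all pairwise distances, under a matroid constraint in each cluster. They measure distance by the generalized Jaccard metric, and they evaluate two local search algorithms:

- LOCAL makes a swap when it raises the diversity of all the representatives. It is a $1/2$-approximation. However, each swap changes the objective seen by every other cluster, so the algorithm is sequential.

- INTRA-L makes a swap when it raises the diversity inside one cluster. It never compares documents from different clusters, and [1] proves no guarantee for it.

On their Twitter data the two algorithms reach almost the same total diversity, 1756 and 1755 [1, Table 3]. Can the guarantee of LOCAL also be obtained with little or no interaction between clusters? This would matter whenever the clusters are stored on different machines.

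We answer the question for every fixed number of rounds, for algorithms that use only distances. In each round the clusters simultaneously *publish* some documents, which every cluster can then compare with its own. The output must consist of published documents.

### 1.1 Our Contributions

Let $D$ be the set of documents, let $n=kp$ be the number of representatives, and define

$$c_{\rm met}(r)=\frac{3r-2}{6r-1},\qquad c_{\rm neg}(r)=\cos^2\frac{\pi}{4r}.$$

| Rounds $r$ | 1 | 2 | 3 | 5 | 10 | limit |
|---|---|---|---|---|---|---|
| General metrics, $c_{\rm met}$ | 1/5 | 4/11 | 7/17 | 13/29 | 28/59 | 1/2 |
| Jaccard, $c_{\rm neg}$ | 0.5 | 0.854 | 0.933 | 0.976 | 0.994 | 1 |

**Lower bounds.** Our main result, Theorem 3.1, concerns $r$-round protocols that publish $m$ documents. Their ratio exceeds $c_{\rm met}(r)$ on general metrics, or $c_{\rm neg}(r)$ on Jaccard distances, by at most

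$$O\big(1/k+m\,(n/|D|)^{1/r}\big).$$

The bound needs no complexity assumption. It holds for every $p$, and already for the free matroid. Thus, with many clusters and few published documents, no constant number of rounds recovers the factor $1/2$ of [1].

**Matching protocols.** Theorem 4.1 attains both ratios up to an additive $O(\epsilon+1/n)$, under any matroid constraint in each cluster. The second ratio holds for every metric of negative type. In the regime above, coming within a small $\epsilon$ of $1/2$ therefore takes about $1/(4\epsilon)$ rounds for general metrics. Coming within $\epsilon$ of $1$ takes about $\pi/(4\sqrt\epsilon)$ rounds for Jaccard distances.

**A guarantee for INTRA-L.** For Jaccard distances and $p\ge2$, we show that INTRA-L has ratio at least $(p-1)/(2p+2)$. It is therefore an optimal one-round protocol as $k$ and $p$ grow.

**Organization.** Section 2 defines the model. Section 3 proves the lower bounds, and Section 4 gives the protocols. The appendix analyzes INTRA-L.

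### 1.2 More Related Work

**Sequential algorithms.** Borodin et al. [6] also obtained the factor $1/2$ under a matroid constraint. For general metrics it is optimal in polynomial time under planted-clique assumptions; see [2, 6]. That barrier is computational, and it does not apply to our protocols, whose computation is unbounded. For negative-type distances, Cevallos, Eisenbrand and Zenklusen gave approximation schemes by convex programming [8] and by local search [9]. The latter has ratio $1-O(1/n)$.

**Core-sets.** Composable core-sets, introduced by Indyk et al. [16], give one-round protocols. The closest work to ours is that of Mahabadi and Trajanovski [18], who summarize each group separately and obtain a constant ratio. Their model corresponds to $r=1$. Ceccarello, Pietracaprina and Pucci [7] give nearly lossless core-sets under matroid constraints, of size exponential in the doubling dimension. We know of no earlier work that determines the value of additional rounds for this problem.

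**Sources of the techniques.** Lower bounds of order $1/\sqrt\epsilon$ are known for nonsmooth strongly convex minimization, both for communication rounds [4] and for proximal queries [20]. They suggest the order of our Jaccard bound, but their hard instances are not diversity instances. We borrow the idea of revealing one hidden layer per round from these works and from adaptivity lower bounds [5]. Hiding a point among nearly equidistant ones is familiar from streaming lower bounds [3].

Our protocols use Frank–Wolfe steps [14] and swap rounding [11], which was applied to diversity objectives in [15]. The negative-type analysis uses the reflections of Peaceman–Rachford splitting [17]. We match algorithm weights to worst-case instances in the spirit of performance estimation [12].

## 2. PRELIMINARIES

### 2.1 The Problem and the Model

**Clustered Diversity Maximization.** The documents $D$ are partitioned into clusters $C_1,\dots,C_k$ and carry a metric $\ell$. Distinct documents may be at distance zero. A set $R\subseteq C_i$ is *feasible* if $|R|=p$ and $R$ is independent in a given matroid on $C_i$. We assume that every cluster has a feasible set. A solution is a union $S$ of feasible sets, one per cluster. We maximize

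$$\operatorname{diversity}(S)=\sum_{d\in S}\sum_{d'\in S}\ell(d,d'),$$

and write OPT for the maximum. Overlapping clusters are handled by giving each cluster its own copy of a shared document, which is how the proof in [1] counts the objective.

**Protocols.** An *$r$-round protocol* starts out knowing the clusters, the matroids, and all distances inside each cluster. In each round it publishes a set of documents, and then learns the distance from each of them to every document of $D$. After round $r$ it outputs a solution made of published documents.

The protocol has *budget* $m$ if it always publishes at most $m$ documents in total. Its *ratio* on an instance is its expected diversity divided by OPT.

We view the protocol as a single computationally unbounded party. The lower bounds therefore allow the clusters to share, at no cost, everything they have observed.

### 2.2 Distance Functions

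**Generalized Jaccard Distance.** Suppose each document $d$ has nonnegative weights $w(d,\tau)$, not all zero, on a set of topics. Its distance to $d'$ is

$$1-\frac{\sum_\tau\min(w(d,\tau),w(d',\tau))}{\sum_\tau\max(w(d,\tau),w(d',\tau))}.$$

A protocol sees these distances but not the weights.

**Cuts and Negative Type.** The *cut metric* of $A\subseteq D$ is $1$ on pairs separated by $A$ and $0$ on other pairs. A metric has *negative type* if the documents can be placed in a Euclidean space so that $\ell(d,d')=\|d-d'\|^2$. The generalized Jaccard distance is the probability that two min-hash values differ [10]. It is therefore a nonnegative combination of cut metrics, and so has negative type.

Throughout the paper,

$$\varphi=\frac{\pi}{2r},\qquad L=2-2\cos\varphi=4\sin^2\frac\varphi2,$$

so that $c_{\rm neg}(r)=1-L/4$.

## 3. LOWER BOUNDS

**THEOREM 3.1.** *Let $r,p\ge1$ and $k,N\ge2$. Consider instances with the free matroid and $k$ clusters of $pN^r$ documents each. For every randomized $r$-round protocol with budget $m$:*

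1. *there is a metric instance on which its ratio is at most $c_{\rm met}(r)+\frac{3}{k-1}+\frac mN$;*
2. *there is a generalized Jaccard instance on which its ratio is at most $c_{\rm neg}(r)+\frac{3}{k-1}+\frac mN$.*

Here $N=(|D|/n)^{1/r}$. So for any $k\ge1+6/\epsilon$, exceeding either constant by $\epsilon$ requires

$$m\ge\frac\epsilon2\Big(\frac{|D|}{n}\Big)^{1/r}.$$

Since $c_{\rm met}(r)<\frac12-\frac1{4r}$, ratio $1/2$ on general metrics requires $m\ge(|D|/n)^{1/r}/(8r)$ whenever $k>24r$.

Both parts use one family of instances, with different numerical parameters.

### 3.1 Hidden-Word Instances

Each cluster is a copy of the set $\{1,\dots,N\}^r$ of words of length $r$, and has one *secret* word. The *level* of a word is the first position at which it differs from the secret of its cluster. The secret itself has level $r+1$.

A *profile* consists of numbers $1\ge\delta_1\ge\dots\ge\delta_r>0$ and a matrix with entries in $[0,1]$ of the form

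$$K(s,u)=\begin{cases}\alpha_{\min(s,u)}&s\ne u,\\ \beta_s&s=u,\end{cases}\qquad 1\le s,u\le r+1,$$

where $\beta_{r+1}=1$. It defines distances as follows.

- Two words of the same cluster that first differ at position $s$ are at distance $\delta_s$.
- Two words of different clusters, with levels $s$ and $u$, are at distance $K(s,u)$.

Finally, each word is replaced by $p$ documents at distance zero from one another. Distances inside a cluster do not depend on the secrets.

The *value* of the profile is

$$v=\max_x\sum_{s,u\le r}x_sx_uK(s,u),$$

where $x$ ranges over probability vectors on $\{1,\dots,r\}$.

**LEMMA 3.2.** *For every profile of value $v$ and every $r$-round protocol with budget $m$, some choice of secrets makes the ratio at most $v+\frac2{k-1}+\frac mN$.*

PROOF. Choose the secrets independently and uniformly, and fix the coins of the protocol. Let $\mathcal E_t$ be the event that, for every $s\le t$, all documents published in round $s$ have level at most $s$.

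We claim that the first $t$ symbols of the secrets determine whether $\mathcal E_t$ holds and, if it does, everything learned in rounds $1,\dots,t$. This is clear for $t=0$. Assume it for $t-1$. On $\mathcal E_{t-1}$, the set published in round $t$ is then determined by the first $t-1$ symbols. The first $t$ symbols determine $\min(\text{level},t+1)$ for every document, so they determine whether $\mathcal E_t$ holds. For $s\le t$, the entry $K(s,u)$ depends on $u$ only through $\min(u,t+1)$. Hence on $\mathcal E_t$ these symbols also determine all revealed distances, which proves the claim.

Condition on values of the first $t-1$ symbols for which $\mathcal E_{t-1}$ holds. A document published in round $t$ has level above $t$ only if its $t$-th symbol matches that of its secret. This has probability $1/N$. Summing over all published documents, $\mathcal E_r$ fails with probability at most $m/N$.

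On $\mathcal E_r$, every document in the output has level at most $r$. Pairs from different clusters contribute at most $n^2v$ to its diversity, and the other pairs contribute at most $kp^2=n^2/k$. Taking the $p$ copies of every secret gives $\mathrm{OPT}\ge n^2(1-1/k)$. The output is therefore worth at most a fraction

$$\frac{v+1/k}{1-1/k}\le v+\frac2{k-1}$$

of OPT. Averaging over the coins and the secrets completes the proof. □

### 3.2 General Metrics

PROOF OF THEOREM 3.1(1). Use the following profile, written with all distances multiplied by $20$:

$$(\alpha_t,\beta_t,\delta_t)=(10,5,10)\ \text{ for }t<r,\qquad(\alpha_r,\beta_r,\delta_r)=(12,4,8),\qquad\beta_{r+1}=20.$$

We check the triangle inequality for three distinct words.

*One cluster.* The distances form an ultrametric, because $\delta_t$ is nonincreasing.

*Three clusters.* Let the levels be $s\le t\le u$. If they are all equal, the triangle is equilateral. Otherwise two sides equal $\alpha_s\ge10$, and the third is at most $20$.

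*Two clusters.* Let $d,d'$ share a cluster and have levels $s\le t$, and let the third word have level $u$. Then $s\le r$ and $\ell(d,d')\le\delta_s$, with equality if $s<t$. It suffices to show that

$$|K(s,u)-K(t,u)|\le\delta_s\le K(s,u)+K(t,u).$$

Consider the right inequality. If $s=r$, both terms are at least $4$. If $s<r$, both are at least $5$ unless $t=u=r$, in which case $K(s,u)=10$.

Now consider the left inequality. The difference is zero if $s=t$ or $u<s$. If $u=s<t$, it equals $\alpha_s-\beta_s\le\delta_s$. If $t,u>s$, it is at most $10$ when $s<r$, and equals $20-12=8$ when $s=r$.

It remains to bound the value. In the original scale, Cauchy–Schwarz gives

$$\sum_{s,u\le r}x_sx_uK(s,u)=\frac12-\frac14\sum_{t<r}x_t^2-\frac3{10}x_r^2\le\frac12-\frac1{4(r-1)+10/3}=c_{\rm met}(r).$$

Lemma 3.2 now applies. □

### 3.3 The Generalized Jaccard Distance

For $t\le r$, put $h_t=r-t+\frac12$ and $\kappa_t=Lh_t$. Put $\kappa_{r+1}=0$. We use the following profile, written with all distances multiplied by $4r$:

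$$K(s,u)=4r-\kappa_{\min(s,u)}-\mathbf 1[s=u\le r],\qquad\delta_t=(4-L)h_t.\tag{1}$$

Since $0<L\le2$, all these numbers lie in $(0,4r]$.

One identity will both bound the value of this profile and realize it by cuts. For $1\le t\le r$, define

$$\theta_t=\frac{\sin((t-1)\varphi)}{\sin(t\varphi)}.$$

Then $\theta_1=0$ and $\theta_r=\cos\varphi$. Expanding $\sin(t\varphi-\varphi)$ shows that $\theta_t\le\cos\varphi$. For $t\ge2$ we have $\sin(t\varphi)\le\sin((t-1)\varphi)+\sin\varphi\le2\sin((t-1)\varphi)$, so $\theta_t\ge\frac12$.

For real numbers $S_1,\dots,S_r$ and $S_0=0$,

$$\sum_{t=1}^r(S_t-S_{t-1})^2-L\sum_{t=1}^{r-1}S_t^2-\frac L2S_r^2=\sum_{t=2}^r\theta_t\Big(S_t-\frac{S_{t-1}}{\theta_t}\Big)^2.\tag{2}$$

Indeed, the mixed terms agree. The coefficients of the squares agree because $\theta_t+1/\theta_{t+1}=2\cos\varphi=2-L$ for $t<r$, and $\theta_r=1-L/2$. The nonnegativity of the left side is a discrete Wirtinger inequality of Fan, Taussky and Todd [13].

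**LEMMA 3.3.** *After division by $4r$, profile (1) has value at most $c_{\rm neg}(r)$.*

PROOF. For a probability vector $x$, let $Y_t=\sum_{s>t}x_s$, so that $Y_0=1$ and $Y_r=0$. Then

$$\sum_{s,u\le r}x_sx_u\kappa_{\min(s,u)}=\sum_{t=1}^r\kappa_t(Y_{t-1}^2-Y_t^2)=\kappa_1-L\sum_{t=1}^{r-1}Y_t^2.$$

Identity (2) with $S_t=Y_{r-t}$ gives $\sum_tx_t^2-L\sum_{t=1}^{r-1}Y_t^2\ge L/2$. Therefore

$$\sum_{s,u\le r}x_sx_uK(s,u)\le4r-\kappa_1-\frac L2=4r\Big(1-\frac L4\Big).\qquad\square$$

**LEMMA 3.4.** *For every choice of secrets, the distance defined by (1) is a nonnegative combination of cut metrics.*

PROOF. It suffices to treat one copy of each word.

*Step 1: a factorization.* For levels $s,u\le r+1$, let

$$G(s,u)=\mathbf 1[s=u\le r]-\kappa_{\max(s,u)}.$$

Define vectors $f^t$ for $1\le t\le r$, and $g^t$ for $2\le t\le r$, by

$$f^t_s=\begin{cases}0&s<t,\\ 1/2&s=t,\\ 1&s>t,\end{cases}\qquad g^t_s=\begin{cases}1-1/\theta_t&s<t,\\ 1&s=t,\\ 0&s>t.\end{cases}$$

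Let $y\in\mathbb R^{r+1}$ and $S_t=y_1+\dots+y_t$. Then

$$y^\top Gy=\sum_{t\le r}y_t^2-\sum_{t\le r}(\kappa_t-\kappa_{t+1})S_t^2,$$

which is the left side of (2). Also $\langle g^t,y\rangle=S_t-S_{t-1}/\theta_t$. Hence

$$G(s,u)=\sum_{t=2}^r\theta_t\,g^t_sg^t_u.\tag{3}$$

*Step 2: three families of cuts.* Let $\ell'$ be the weighted sum of the expected cut metrics of the following random sets.

(A) For each $2\le t\le r$, take this set with weight $8\theta_t$. Draw an independent uniform sign $\xi_i$ for each cluster. Given these, assign an independent sign with mean $g^t_s/2+\xi_if^t_s$ to each level-$s$ word of cluster $i$. The set consists of the words with positive sign. The means lie in $[-1,1]$ because $\frac12\le\theta_t\le1$.

(B) For each $1\le t\le r$ and each cluster, take this set with weight $2(1-\theta_t)$. It contains each level-$s$ word of that cluster independently with probability $f^t_s$, and no word of any other cluster.

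(C) For each word of level $s$, take its singleton with weight

$$\pi_s=\sum_{t=1}^r2(1-\theta_t)(1-f^t_s)-\kappa_s.$$

This weight is zero for $s=r+1$. It is nonnegative for $s\le r$, because $2(1-\theta_t)\ge L$ and $\sum_t(1-f^t_s)=h_s$.

Consider words of levels $s,u$ in different clusters. By (3), family (A) contributes $4\sum_t\theta_t-G(s,u)$ to their distance. Family (B) contributes $\sum_t2(1-\theta_t)(f^t_s+f^t_u)$, and family (C) contributes $\pi_s+\pi_u$. The total is

$$4r-G(s,u)-\kappa_s-\kappa_u=K(s,u).$$

Now consider distinct words of levels $s\le u$ in the same cluster. Family (A) contributes $4\sum_t\theta_tf^t_sf^t_u$ less than before, and family (B) contributes $4\sum_t(1-\theta_t)f^t_sf^t_u$ less. The total reduction is $4s-2$ if $s<u$, and $4s-3$ if $s=u$. In both cases their distance under $\ell'$ is

$$4r-\kappa_s-4s+2=\delta_s.$$

Thus $\ell'$ is the required distance on all pairs, with one exception. Two words of the same cluster and the same level $t$, first differing at position $s\ge t$, have distance $\delta_t$ where we need $\delta_s$.

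*Step 3: restoring the tree.* For each $t\le r$, draw $J_t\in\{t,\dots,r\}$ with $\Pr[J_t\ge s]=\delta_s/\delta_t$ for $t\le s\le r$. Let $F$ be the random map that fixes the secrets and, in a word of level $t$, replaces every symbol after position $J_t$ by $1$.

The map $F$ preserves clusters and levels. An exceptional pair has distinct images exactly when $J_t\ge s$. So $\mathbb E\,\ell'(F(d),F(d'))$ is the required distance for every pair. The preimage of a cut is a cut, which proves the lemma. □

PROOF OF THEOREM 3.1(2). Let $\ell\le1$ be the distance of profile (1) divided by $4r$. By Lemma 3.4, it is a combination of cut metrics of sets $A$ with weights $w_A\ge0$. Fix $H\ge k$ that exceeds $\sum_Aw_A$ for every choice of secrets.

For each $A$, create two topics. Documents in $A$ have weight $w_A$ on the first, and the other documents have weight $w_A$ on the second. Add one topic on which every document has weight $H-\sum_Aw_A$. The resulting Jaccard distance is

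$$1-\frac{H-\ell}{H+\ell}=\frac{2\ell}{H+\ell}.$$

This is a function of $\ell$ that does not depend on the secrets. A protocol for the Jaccard instances can therefore be simulated on the instances with distance $\ell$, where Lemmas 3.2 and 3.3 apply. The Jaccard distance lies between $2\ell/(H+1)$ and $2\ell/H$. So the Jaccard ratio exceeds the ratio under $\ell$ by at most $1/H\le1/k$. □

## 4. MATCHING PROTOCOLS

**THEOREM 4.1.** *Let $r\ge1$ and $0<\epsilon\le1$. Under arbitrary matroid constraints in the clusters, there are deterministic $r$-round protocols with ratio at least*

1. *$c_{\rm met}(r)-\epsilon-2/n$ for all metrics;*
2. *$c_{\rm neg}(r)-5\epsilon-2/n$ for all metrics of negative type.*

*Each cluster publishes at most $p\lceil2/\epsilon^2\rceil$ documents per round. The number of arithmetic operations, distance evaluations and independence tests is polynomial in $|D|$, $r$ and $1/\epsilon$.*

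### 4.1 The Protocol

**Fractional solutions.** Extend $\ell$ bilinearly to signed measures on $D$:

$$\ell(\mu,\nu)=\sum_{d,d'}\mu(d)\nu(d')\ell(d,d').$$

On probability measures this extension satisfies the triangle inequality, although $\ell(\mu,\mu)$ may be positive.

Let $Q_i$ be the convex hull of the uniform distributions on the feasible subsets of $C_i$. We write $\mathbb E_i$ for the average over clusters, and $\bar\mu=\mathbb E_i\mu_i$. Let $\omega_i\in Q_i$ maximize $\ell(\bar\omega,\bar\omega)$, and call the maximum $\gamma$. Then $\mathrm{OPT}\le n^2\gamma$.

Let $\Delta_i=\max_{\mu,\nu\in Q_i}\ell(\mu,\nu)$. Suppose $\mu_i,\nu_i$ attain this maximum, and put $\rho=(\bar\mu+\bar\nu)/2$. Then

$$\mathbb E_i\Delta_i\le\ell(\bar\mu,\rho)+\ell(\bar\nu,\rho)=2\ell(\rho,\rho)\le2\gamma.\tag{4}$$

The protocol is specified by a probability vector $x$, numbers $\lambda_t>0$, and signed measures $\sigma_i^t$ supported on documents published before round $t$.

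> **Protocol for choosing representatives in $r$ rounds**
>
> **For** $t=1,\dots,r$, each cluster $i$ in parallel:
>
> 1. Finds an approximate local maximum $\mu_i^t\in Q_i$ of $\frac{\lambda_t}2\ell(\mu,\mu)+\ell(\mu,\sigma_i^t)$, by Lemma 4.2.
> 2. Publishes the feasible sets that make up $\mu_i^t$.
>
> **Output** the rounding of the mixtures $\mu_i=\sum_tx_t\mu_i^t$ given by Lemma 4.3.

**LEMMA 4.2.** *Given $\lambda>0$ and a signed measure $\sigma$, one can find in polynomial time a mixture $\mu\in Q_i$ of at most $T=\lceil2/\epsilon^2\rceil$ feasible sets such that*

$$\operatorname{gap}(\mu):=\max_{\nu\in Q_i}\ell(\nu-\mu,\lambda\mu+\sigma)\le\epsilon\lambda\Delta_i.$$

PROOF. The matroid greedy algorithm maximizes any linear function over $Q_i$. Start at a vertex that maximizes $\ell(\cdot,\sigma)$. From there, $\Psi(\mu)=\frac\lambda2\ell(\mu,\mu)+\ell(\mu,\sigma)$ can rise by at most $\lambda\Delta_i/2$.

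Repeatedly find a vertex $\nu$ attaining the gap, and move to $\mu+\frac\epsilon2(\nu-\mu)$. Since $\ell(\nu-\mu,\nu-\mu)\ge-2\Delta_i$, the change in $\Psi$ is at least

$$\frac\epsilon2\operatorname{gap}(\mu)-\frac{\epsilon^2}4\lambda\Delta_i.$$

If the first $T$ iterates all had gap above $\epsilon\lambda\Delta_i$, the total rise would exceed $\lambda\Delta_i/2$. Return the one with the smallest gap. □

**LEMMA 4.3.** *Given $\mu_i\in Q_i$ as explicit mixtures of feasible sets, one can find in polynomial time a solution inside their supports with diversity at least $(n^2-2n)\,\ell(\bar\mu,\bar\mu)$.*

PROOF. Fix $a_d=\ell(d,\bar\mu)$ and define

$$\Phi(y)=\ell(y,y)-2\sum_da_d\,y_d(1-y_d).$$

Start at $y=n\bar\mu$, which in each cluster is a mixture of indicator vectors of feasible sets. Here $\Phi(y)\ge(n^2-2n)\ell(\bar\mu,\bar\mu)$. Along the direction $e_d-e_{d'}$, the quadratic coefficient of $\Phi$ is $2(a_d+a_{d'}-\ell(d,d'))\ge0$. So $\Phi$ is convex in every such direction.

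Take two distinct sets $R,R'$ in the mixture of one cluster. By symmetric basis exchange [19], there are $d\in R\setminus R'$ and $d'\in R'\setminus R$ such that $R-d+d'$ and $R'-d'+d$ are both feasible. These two replacements move $y$ in opposite directions along $e_d-e_{d'}$. Perform one that does not decrease $\Phi$.

After at most $p$ such steps the two sets coincide and can be merged. When each cluster has one set left, $y$ is integral and $\Phi(y)$ is its diversity. □

Lemma 4.2 and (4) give, for every round $t$,

$$\mathbb E_i\,\ell(\omega_i-\mu_i^t,\ \lambda_t\mu_i^t+\sigma_i^t)\le2\epsilon\lambda_t\gamma.\tag{5}$$

The two lemmas also give the stated budget and running time. To prove Theorem 4.1, it remains to choose parameters for which $\ell(\bar\mu,\bar\mu)$ is at least $(c_{\rm met}(r)-\epsilon)\gamma$ or $(c_{\rm neg}(r)-5\epsilon)\gamma$, respectively.

### 4.2 Approximation Factor for General Metrics

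PROOF OF THEOREM 4.1(1). Take

$$x_t=\frac6{6r-1},\quad\lambda_t=\frac{x_t^2}2\quad(t<r),\qquad x_r=\frac5{6r-1},\quad\lambda_r=\frac{2x_r^2}5,$$

and $\sigma_i^t=2x_t\sum_{s<t}x_s\bar\mu^s$. Write

$$A_t=\ell(\bar\omega,\bar\mu^t),\qquad B_t=\ell(\bar\mu^t,\bar\mu^t),\qquad E_t=\mathbb E_i\,\ell(\omega_i,\mu_i^t).$$

The triangle inequality through $\bar\mu^t$ gives the first two inequalities below. The triangle inequality through $\mu_i^t$, averaged over $i$, gives the last two:

$$\mathbb E_i\,\ell(\mu_i^t,\mu_i^t)\le2B_t,\qquad\gamma\le2A_t,\qquad\gamma\le E_t+A_t,\qquad A_t\le E_t+B_t.$$

By (5) and the first inequality,

$$2x_t\sum_{s<t}x_s\,\ell(\bar\mu^s,\bar\mu^t)\ge2x_t\sum_{s<t}x_sA_s+\lambda_t(E_t-2B_t)-2\epsilon\lambda_t\gamma.$$

Add $x_t^2B_t$ to both sides and sum over $t$. With $Y_t=\sum_{s>t}x_s$, and since $\sum_t\lambda_t\le\frac12$, we obtain

$$\ell(\bar\mu,\bar\mu)\ge\sum_{t=1}^r\Big[(x_t^2-2\lambda_t)B_t+\lambda_tE_t+2x_tY_tA_t\Big]-\epsilon\gamma.$$

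For $t<r$ we have $Y_t\ge x_r\ge x_t/4$, and the bracket equals

$$\frac{x_t^2}2(E_t+A_t)+\Big(2x_tY_t-\frac{x_t^2}2\Big)A_t\ \ge\ \Big(x_tY_t+\frac{x_t^2}4\Big)\gamma.$$

For $t=r$ it equals $x_r^2(B_r+2E_r)/5\ge x_r^2\gamma/5$. Finally, $\sum_tx_tY_t=\frac12(1-\sum_tx_t^2)$. So the brackets sum to at least

$$\Big(\frac12-\frac14\sum_{t<r}x_t^2-\frac3{10}x_r^2\Big)\gamma=c_{\rm met}(r)\,\gamma.\qquad\square$$

### 4.3 Approximation Factor for Negative Type

PROOF OF THEOREM 4.1(2). Take $\lambda_t=1$ and

$$x_t=\cos((t-1)\varphi)-\cos(t\varphi)=\sqrt L\,\sin\big((t-\tfrac12)\varphi\big),$$

$$\sigma_i^t=2\sum_{s<t}\Big[\cos((t-s)\varphi)\,\bar\mu^s+(-1)^{t-s}(\mu_i^s-\bar\mu^s)\Big].$$

The $x_t$ are positive and sum to $1$. The total mass of $\mu_i^t+\sigma_i^t$ is

$$1+2\sum_{j=1}^{t-1}\cos(j\varphi)=\frac{\sin((t-\frac12)\varphi)}{\sin(\varphi/2)}=\frac{2x_t}L.$$

For the analysis only, embed the documents so that $\ell(d,d')=\|d-d'\|^2$. Let $b(\nu)=\sum_d\nu(d)\,d$ and $q(\nu)=\sum_d\nu(d)\|d\|^2$. A probability measure $\nu$ satisfies $\ell(\nu,\nu)=2q(\nu)-2\|b(\nu)\|^2$. If instead $\nu$ has total mass zero, then

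$$\ell(\nu,\sigma)=\sigma(D)\,q(\nu)-2\langle b(\nu),b(\sigma)\rangle.\tag{6}$$

Place the origin at $b(\bar\omega)$, so that $q(\bar\omega)=\gamma/2$. Define

$$v_i=b(\omega_i),\qquad b_t=b(\bar\mu^t),\qquad u_i^t=b(\mu_i^t)-b_t,$$

and let $z_i^0=0$ and $z_i^t=2u_i^t-z_i^{t-1}$. The vectors $v_i$, $u_i^t$ and $z_i^t$ all average to zero over $i$. Moreover,

$$b(\omega_i-\mu_i^t)=(v_i-u_i^t)-b_t,$$

$$b(\mu_i^t+\sigma_i^t)=(u_i^t-z_i^{t-1})+b_t+2\sum_{s<t}\cos((t-s)\varphi)\,b_s.$$

Substitute these into (5) using (6), and multiply by $L/2$:

$$x_t\big(q(\bar\omega)-q(\bar\mu^t)\big)\le L\,\mathbb E_i\langle v_i-u_i^t,\,u_i^t-z_i^{t-1}\rangle-L\Big\langle b_t,\,b_t+2\sum_{s<t}\cos((t-s)\varphi)\,b_s\Big\rangle+L\epsilon\gamma.\tag{7}$$

We sum (7) over $t$. The first terms on the right telescope, because

$$4\langle v_i-u_i^t,\,u_i^t-z_i^{t-1}\rangle=\|v_i-z_i^{t-1}\|^2-\|v_i-z_i^t\|^2.$$

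Their sum is at most $\frac L4\mathbb E_i\|v_i\|^2\le\frac L4q(\bar\omega)$.

For the second terms, put $\zeta_t=\sqrt L\cos((t-\frac12)\varphi)$. Then $L\cos((t-s)\varphi)=x_sx_t+\zeta_s\zeta_t$, so they sum to

$$-\Big\|\sum_tx_tb_t\Big\|^2-\Big\|\sum_t\zeta_tb_t\Big\|^2\le-\|b(\bar\mu)\|^2.$$

Altogether,

$$q(\bar\omega)-q(\bar\mu)\le\frac L4\,q(\bar\omega)-\|b(\bar\mu)\|^2+rL\epsilon\gamma.$$

Since $rL\le r\varphi^2\le\pi^2/4<5/2$, this rearranges to $\ell(\bar\mu,\bar\mu)\ge(1-L/4-5\epsilon)\gamma$. □

## 5. CONCLUSION

For distance-based protocols with many clusters and a small budget, $r$ rounds yield ratio $(3r-2)/(6r-1)$ on general metrics and $\cos^2(\pi/4r)$ on Jaccard distances, and no more. In this model, Jaccard distances are as hard as any metrics of negative type.

Three questions remain open. Our Jaccard lower bound does not cover algorithms that inspect topic vectors or exchange sketches of them, and these might do better. We have not determined the optimal ratio for a fixed small number of clusters. Finally, our protocols do not handle the global matroid constraint of [1, Section 3.1], although the lower bounds apply to it.

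## APPENDIX

## A. THE RATIO OF INTRA-L

**THEOREM A.1.** *Let $\ell$ be a metric of negative type and let $p\ge2$. Suppose that each $R_i$ is feasible and that no feasible swap increases $\operatorname{diversity}(R_i)$. Then*

$$\operatorname{diversity}\Big(\bigcup_iR_i\Big)\ge\frac{p-1}{2p+2}\,\mathrm{OPT}.$$

PROOF. Let $O_i$ be the part of an optimal solution in $C_i$. Let $\mu_i$ and $\nu_i$ be uniform on $R_i$ and $O_i$. By bijective basis exchange [19], we can write $R_i=\{d_1,\dots,d_p\}$ and $O_i=\{o_1,\dots,o_p\}$ so that every $R_i-d_j+o_j$ is feasible. Summing the $p$ local optimality conditions gives

$$p^2\ell(\nu_i,\mu_i)-\sum_j\ell(o_j,d_j)\le p^2\ell(\mu_i,\mu_i).$$

The triangle inequality through $\mu_i$ bounds the subtracted sum by $p\,\ell(\nu_i,\mu_i)+p\,\ell(\mu_i,\mu_i)$. Hence $\ell(\nu_i,\mu_i)\le a\,\ell(\mu_i,\mu_i)$, where $a=(p+1)/(p-1)$.

Use the embedding of Section 4.3, and put

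$$V=\tfrac12\mathbb E_i\,\ell(\mu_i,\mu_i),\qquad W=\mathbb E_i\|b(\mu_i)-b(\bar\mu)\|^2.$$

Then $V+W=\frac12\ell(\bar\mu,\bar\mu)$, and

$$\mathbb E_i\,\mathbb E_{d\sim\nu_i}\|d-b(\mu_i)\|^2=\mathbb E_i\,\ell(\nu_i,\mu_i)-V\le(2a-1)V.$$

The Minkowski and Cauchy–Schwarz inequalities now give

$$\tfrac12\ell(\bar\nu,\bar\nu)\le\mathbb E_{d\sim\bar\nu}\|d-b(\bar\mu)\|^2\le\Big(\sqrt{(2a-1)V}+\sqrt W\Big)^2\le2a(V+W).$$

Thus $\ell(\bar\mu,\bar\mu)\ge\ell(\bar\nu,\bar\nu)/(2a)$, as claimed. □
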